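\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\D}[1]{\Delta_{n,#1}}
\newcommand{\OP}{O_{\P}}
\newcommand{\oP}{o_{\P}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{ass}[prop]{Assumption}

\title{An asymptotically uniformly most powerful test for jumps in processes with fractional part and unknown Hurst exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a test for jumps in a fractional process that is observed at high frequency and has unknown volatility and unknown Hurst exponent $H\in(0,1)$. The test is asymptotically uniformly most powerful in the following sense. For deterministic volatility, an independent pure-jump It\^o semimartingale of any activity, and any rescaling of that process, no test of the same level has larger asymptotic power, even if it knows the whole model. We compute this power exactly. The Gumbel test of Bibinger and Sonntag falls short of it for every $H$. It needs jumps that are larger by a factor which is at least $4/\pi$ and unbounded as $H\to0$. The new test also needs fewer assumptions. Its Gumbel limit holds for stochastic volatility of any H\"older regularity, and its level has a polynomially small error under a weak moment condition. It is consistent against every c\`adl\`ag process with a jump, with no condition on the variation.
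\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the optimal detection of jumps in a fractional process sampled at high frequency. Since \citet{GJR}, fractional processes with a small Hurst exponent have been a standard description of log-volatility, and there is empirical evidence that volatility jumps \citep{TT}. One therefore wants to decide, from the values of
\[
X_t=Y_t+J_t,\qquad Y_t=\int_0^t\sigma_s\,dB^H_s,
\]
at the times $j/n\in[0,1]$, whether the jump component $J$ is present. Neither the Hurst exponent $H$ nor the volatility $\sigma$ is known.

For semimartingales, well-established solutions include the ratio test of \citet{AJ} and the Gumbel test of \citet{LM}; see also \citet{PW}. \citet{LLP} identify the rate at which jumps of a diffusion cease to be detectable. \citet{MF} combine the ratio test with the Gumbel test and compute the power against dense local alternatives.

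\citet{BS} carried the Gumbel test over to the fractional model. Their statistic is the largest second-order increment, standardised by a local power variation. They prove a Gumbel limit when $\sigma$ is H\"older continuous of an order above $1-H$. They also prove consistency when $J$ has finite $p$-variation for some $p\le1$, including jumps of size $n^{-\gamma}$ with $\gamma<H$. To our knowledge these are the strongest results for this model. They settle the polynomial order of the detectable jumps and leave open how powerful a test can be.

We answer this question in Theorem~\ref{thm:opt}. For alternatives $Y+\varepsilon_nJ$, with an independent pure-jump It\^o semimartingale $J$ and an arbitrary sequence $(\varepsilon_n)$, we find the asymptotic power of the Neyman--Pearson test that knows $H$, $\sigma$, $\varepsilon_n$ and the law of $J$. A single test, which uses none of this information, attains that power for all these alternatives. This is more than a minimax detection boundary, because the bound holds at each individual alternative. In particular, the infinitely many small jumps of a L\'evy process cannot be exploited by any test. We know of no such result even for $H=1/2$.

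The same test weakens the assumptions of both main theorems of \citet{BS}. Theorem~\ref{thm:null} removes the lower bound on the H\"older exponent of $\sigma$ and bounds the error in the level. Theorem~\ref{thm:alt} removes the condition on the variation of $J$. What makes the latter possible is that we estimate $H$ and $\sigma$ on a coarser time scale, where every local alternative is negligible, and return to the finest scale by self-similarity.

Several ingredients are known. Testing through interpolation errors goes back to the outlier tests of \citet{Fox}. It corresponds to the transformation by the precision matrix in \citet{HJ} and \citet{CLX}. \citet{KSN} study the related likelihood ratio test for one shift in the mean of a Gaussian process, also under infill asymptotics, and obtain nearly optimal rates. The form of our power function and the truncation of the likelihood ratio come from sparse signal detection in white noise; see \citet{IS}. The additional difficulty here is that the jumps are infinitely many, depend on each other, and interact through slowly decaying correlations. We control all these interactions with one exponential supermartingale.

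Section~\ref{sec:model} sets up the model, and Section~\ref{sec:constr} defines the tests. Section~\ref{sec:robust} treats the estimators that enter them. The main results are in Section~\ref{sec:main}, and Section~\ref{sec:concl} discusses their scope. Section~\ref{sec:proofs} contains the proofs and the classical facts they use.

\section{Model, testing problem, and assumptions}\label{sec:model}

\subsection{Observation model}

Let $(B^H_t)_{t\in\R}$ be a fractional Brownian motion with $H\in(0,1)$ and $\E[(B^H_1)^2]=1$. We observe
\begin{equation}\label{eq:model}
X_{j/n}=Y_{j/n}+\varepsilon_nJ_{j/n},\qquad j=0,\dots,n.
\end{equation}
Here $Y$ is a continuous process driven by $B^H$, the process $J$ is c\`adl\`ag with $J_0=0$, and $\varepsilon_n>0$ is deterministic. Fixed alternatives correspond to $\varepsilon_n=1$. We write
\[
\D{j}X=X_{j/n}-X_{(j-1)/n},\qquad \Delta J_t=J_t-J_{t-},\qquad u_n=\sqrt{2\log n},
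\]
and $\Phi$ is the standard normal distribution function.

\subsection{Testing problem}

The hypotheses are those of \citet{BS}. The null hypothesis is $\Omega_0=\{J\equiv0\}$. The alternative is either $\Omega_+=\{\Delta J_t>0\text{ for some }t\in(0,1]\}$ or $\Omega_1=\{\Delta J_t\ne0\text{ for some }t\in(0,1]\}$. A test is a $[0,1]$-valued measurable function $\varphi_n$ of the observations, and we write $\varphi_n(X)$ for its value.

\subsection{Regularity assumptions}

The level and the consistency of our tests require only the first of the following assumptions.

\begin{ass}\label{A1}
There are a constant $\eta\in(0,1]$, a process $\sigma$ and a finite random variable $K\ge1$ such that, for all $0\le s\le t\le1$,
\[
K^{-1}\le\sigma_t\le K,\qquad|\sigma_t-\sigma_s|\le K(t-s)^\eta,\qquad
|Y_t-Y_s-\sigma_s(B^H_t-B^H_s)|\le K(t-s)^{H+\eta}.
\]
\end{ass}

This is a weak form of the notion of a controlled path \citep{Gub}. The volatility may depend on $B^H$ in any way. The inequality of \citet{Young} states that
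\begin{equation}\label{eq:young}
\Big|\int_s^t(x_r-x_s)\,dy_r\Big|\le C_{\beta,H'}\,[x]_\beta\,[y]_{H'}\,(t-s)^{\beta+H'}\qquad\text{if }\beta+H'>1,
\end{equation}
where the brackets are H\"older seminorms on $[s,t]$. Hence Assumption~\ref{A1} holds, with any $\eta<\beta$, in the model of \citet{BS}, where $Y=\int\sigma\,dB^H$ and $\sigma>0$ is $\beta$-H\"older with $\beta>1-H$. After decreasing $\eta$, the assumption is preserved when a bounded drift is added. By Taylor's formula, it is also preserved under $C^2$ maps with positive derivative. So it covers the rough volatility $Y=\exp(B^H)$ itself, for which $\sigma=Y$ violates the condition $\beta>1-H$ when $H\le1/2$.

\begin{ass}\label{A2}
There are random times $\tau_1,\tau_2,\ldots$ in $(0,1)$, each independent of $B^H$, which include all jump times of $J$.
\end{ass}

This prevents jumps from occurring at exceptional points of the path of $B^H$, and it does not restrict their sizes. It holds whenever the jumps are driven by a Poisson random measure that is homogeneous in time and independent of $B^H$, with coefficients that may depend on $Y$.

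For the optimality theory, $Y$ is Gaussian.

\begin{ass}\label{A3}
\begin{enumerate}
\item[(i)] $Y_t=\int_0^t\sigma_s\,dB^H_s$, where $\sigma$ is deterministic, positive and $\beta$-H\"older with $\beta>1-H$.
\item[(ii)] $J$ is independent of $B^H$. It is an It\^o semimartingale with characteristics $(\int b_t\,dt,\,0,\,F_t(dx)\,dt)$, where $b_t$ and $\int(x^2\wedge1)F_t(dx)$ are locally bounded. Moreover, $\P(\Omega_0\cup\Omega_1)=1$.
\end{enumerate}
\end{ass}

See \citet{JP} for the terminology. The last condition says that one of the two hypotheses is true. Examples are compound Poisson processes, Hawkes processes with bounded kernels, and all L\'evy processes of infinite activity without Gaussian part. Assumption~\ref{A3} implies the other two assumptions.

\section{Construction of the tests}\label{sec:constr}

The sequence $\xi_j=n^H\D{j}B^H$ is fractional Gaussian noise. Its covariances are
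\[
\rho_H(k)=\tfrac12\big(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H}\big)=\frac1{2\pi}\int_{-\pi}^\pi e^{ikx}f_H(x)\,dx,
\]
with the spectral density \citep[see][Chapter~2]{PT}
\begin{equation}\label{eq:f}
f_H(x)=2\sin(\pi H)\Gamma(2H+1)(1-\cos x)\sum_{l\in\Z}|x+2\pi l|^{-1-2H}.
\end{equation}
A jump changes only one increment. It is therefore easiest to see after removing the part of that increment which the other increments predict. Put
\[
q_k(H)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\cos(kx)}{f_H(x)}\,dx,\qquad I_H=q_0(H).
\]
By Kolmogorov's interpolation formula, the part that remains has variance $1/I_H$. The Cauchy--Schwarz inequality gives $I_H\ge1$. We use a tapered interpolation filter of length $L=\lceil e^{u_n}\rceil$, normalised to unit variance:
\[
\tilde q_k(H)=\Big(1-\frac{|k|}{L}\Big)_+q_k(H),\qquad
V_L(H)=\sum_{k,l}\tilde q_k(H)\tilde q_l(H)\rho_H(k-l),\qquad
a_k(H)=\frac{\tilde q_k(H)}{\sqrt{V_L(H)}}.
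\]
The length $L$ grows faster than every power of $\log n$ and more slowly than every power of $n$.

Next we estimate $H$ and the local scale $s_j=n^{-H}\sigma_{j/n}$. Let $m=\lfloor n^{1/3}\rfloor$, and divide $\{1,\dots,n\}$ into $m$ blocks of consecutive integers whose lengths differ by at most one. For a block $A$, let $A'$ be $A$ without its first $4m$ elements. Define
\[
Q_A(l)=\Big(\frac1{|A'|}\sum_{j\in A'}\big(X_{j/n}-2X_{(j-l)/n}+X_{(j-2l)/n}\big)^2\Big)^{1/2},\qquad l\in\{m,2m\}.
\]
Let $\hat H_n$ be the point of $[u_n^{-1},1-u_n^{-1}]$ nearest to $\log_2\big(\sum_AQ_A(2m)/\sum_AQ_A(m)\big)$, with $\hat H_n=1/2$ if this is undefined. This is a ratio estimator in the manner of \citet{IL}, taken at lag $m$. With $C_H=4-2^{2H}$, set
\[
\hat s_j=C_{\hat H_n}^{-1/2}\,m^{-\hat H_n}\,Q_A(m)\quad(j\in A),\qquad
\hat W_j=\frac1{\hat s_j}\sum_{|k|<L}a_k(\hat H_n)\D{j+k}X\quad(L\le j\le n-L).
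\]
We use the conventions $0/0=0$ and $x/0=\pm\infty$ for $x\ne0$. The statistic for general jumps is
\begin{equation}\label{eq:S}
S_n=\max_{L\le j\le n-L}|\hat W_j|\ \vee\ \max_{1\le j\le n}\frac{|\D{j}X|}{2\hat s_j}.
\end{equation}
The statistic $S_n^+$ for positive jumps is the same without absolute values. The first maximum gives the optimal power. The second is inactive under the null hypothesis. It detects jumps that are large enough to distort $\hat H_n$, and large jumps near the ends of the sample.

Let $\Psi_n^+(z)=\Phi(z)^n$ and $\Psi_n(z)=(2\Phi(z)-1)_+^n$. For a level $\alpha\in(0,1)$, define $z_n^+$ and $z_n$ by $\Psi_n^+(z_n^+)=\Psi_n(z_n)=1-\alpha$. Both equal $u_n+o(1)$.
\begin{enumerate}
\item[(T1)] The test against $\Omega_+$ rejects if $S_n^+>z_n^+$.
\item[(T2)] The test against $\Omega_1$ rejects if $S_n>z_n$.
\end{enumerate}
Both tests are scale invariant, and nothing in them is tuned to $H$, $\eta$ or the jump activity.

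\section{Jump-robust estimation on a coarse scale}\label{sec:robust}

At lag $m$, the increments of $Y$ have size $(m/n)^H$, while those of $\varepsilon_nJ$ are at most $2\varepsilon_n\|J\|_\infty$. The effect of the jumps is therefore governed by $d_n=\varepsilon_n(n/m)^H$, whatever their activity.

\begin{prop}\label{prop:est}
Let Assumption~\ref{A1} hold, and let $J$ be any c\`adl\`ag process.
\begin{enumerate}
\item[(i)] If $d_n\log n\to0$, then $\hat H_n-H=\OP(n^{-\eta/8}+d_n)$ and $\max_j|\hat s_j/s_j-1|=\OP((n^{-\eta/8}+d_n)\log n)$.
\item[(ii)] For every sequence $(\varepsilon_n)$, we have $\max_j\hat s_j=\OP(n^{-H})+\oP(\varepsilon_n/u_n)$.
\end{enumerate}
\end{prop}

Any polynomial rate in (i) suffices for the tests, so we have not optimised the exponent. Jumps at the limit of detectability have $\varepsilon_n\asymp n^{-H}u_n$, and then $d_n$ is polynomially small. Much larger jumps can make the estimators inconsistent. By (ii), they still cannot inflate $\hat s_j$ enough to hide themselves.

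\section{Asymptotic properties of the tests}\label{sec:main}

\subsection{Distribution under the null hypothesis}

\begin{theo}\label{thm:null}
Let Assumption~\ref{A1} hold and let $J\equiv0$. There are constants $c,C>0$, depending only on $H$ and $\eta$, such that
\[
\sup_{z}\big|\P(S_n^+\le z)-\Psi_n^+(z)\big|\ \vee\ \sup_{z}\big|\P(S_n\le z)-\Psi_n(z)\big|\le Cn^{-c}+\P(K>n^{\eta/12}).
\]
In particular, $u_n(S_n^+-u_n)+\frac12\log(4\pi\log n)$ and $u_n(S_n-u_n)+\frac12\log(\pi\log n)$ converge in law to the standard Gumbel distribution.
\end{theo}

\begin{cor}
The tests (T1) and (T2) have asymptotic level $\alpha$. If $K$ has a finite moment of some positive order, their rejection probabilities under the null hypothesis are $\alpha+O(n^{-c})$ for some $c>0$.
\end{cor}

This is why we take critical values from $\Psi_n^+$ and $\Psi_n$. The Gumbel approximation of normal maxima has only logarithmic accuracy, even for independent variables \citep{Hall}.

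\subsection{Consistency and local alternatives}

We describe an alternative by
\begin{equation}\label{eq:lambda}
\lambda_n=\frac{\sqrt{I_H}\,n^H\varepsilon_n}{u_n},\qquad
M=\sup_{0<t\le1}\frac{|\Delta J_t|}{\sigma_t},\qquad
M^+=\sup_{0<t\le1}\frac{\Delta J_t}{\sigma_t}.
\end{equation}
Let $N$ be the number of jumps that attain the supremum $M$. It is finite, and $N=0$ if $M=0$.

\begin{theo}\label{thm:alt}
Let Assumption~\ref{A1} hold, and let $J$ be any c\`adl\`ag process.
\begin{enumerate}
\item[(i)] If $\lambda_n\to\infty$, then $S_n^+/u_n\to\infty$ in probability on $\Omega_+$, and $S_n/u_n\to\infty$ in probability on $\Omega_1$.
\item[(ii)] If $\lambda_n\to\lambda\in[0,\infty)$ and Assumption~\ref{A2} holds, then
\[
S_n/u_n\stackrel{\P}{\longrightarrow}\max(1,\lambda M)\qquad\text{and}\qquad S_n^+/u_n\ge\lambda M^+-\oP(1).
\]
\end{enumerate}
\end{theo}

\begin{cor}
Under Assumption~\ref{A1}, the tests (T1) and (T2) are consistent on $\Omega_+$ and $\Omega_1$, respectively, for every fixed c\`adl\`ag alternative. In the setting of Theorem~\ref{thm:alt}(ii), they are consistent on $\{\lambda M^+>1\}$ and $\{\lambda M>1\}$.
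\end{cor}

So a jump at time $t$ is detected once it exceeds $\sigma_tn^{-H}\sqrt{2\log(n)/I_H}$ by a fixed factor, however irregular the rest of $J$ is.

\subsection{Exact power and optimality}

The following theorem is our main result.

\begin{theo}\label{thm:opt}
Let Assumption~\ref{A3} hold, let $(\varepsilon_n)$ be any positive sequence, and put
\[
\pi_n=1-(1-\alpha)\,\E\Big[\Phi\big(u_n(1-\lambda_nM)\big)^N\Big].
\]
\begin{enumerate}
\item[(i)] The power of (T2) is $\P(S_n>z_n)=\pi_n+o(1)$.
\item[(ii)] Every sequence of tests with $\limsup_n\E[\varphi_n(Y)]\le\alpha$ satisfies
\[
\E[\varphi_n(Y+\varepsilon_nJ)]\le\pi_n+o(1).
\]
The tests $\varphi_n$ may depend on $H$, $\sigma$, $(\varepsilon_n)$ and the law of $J$.
\end{enumerate}
Hence (T2) is asymptotically most powerful against each of these alternatives.
\end{theo}

If $\sigma$ is random and independent of $(B^H,J)$, the theorem applies conditionally on $\sigma$. Two examples illustrate the formula. If $J$ is a L\'evy process with atomless L\'evy measure $F$, and $\lambda_n\to\lambda\in(0,\infty)$, then
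\[
\pi_n\to1-(1-\alpha)\exp\Big(-\int_0^1F(\{x:\lambda|x|>\sigma_t\})\,dt\Big).
\]
The behaviour of $F$ near zero plays no role. If $J$ is a Poisson process with intensity $\varrho$, $\sigma\equiv1$ and $\varepsilon_n=n^{-H}(u_n+x)/\sqrt{I_H}$, then $\pi_n\to1-(1-\alpha)e^{-\varrho\Phi(x)}$.

We now compare (T2) with the two-sided test of \citet{BS}. Its statistic is
\[
R_n=\max_j\frac{|\D{j}X-\D{j-1}X|}{D_j}.
\]
Here $D_j^p$ is a fixed multiple of the average of the $p$th absolute powers of second-order increments over a local block. The power is $p\in(0,1]$, and the block length is $h_n\propto n^{b}$ with $0<b<1$.

\begin{prop}\label{prop:comp}
Let Assumption~\ref{A3} hold, let $J$ be piecewise constant with finitely many jumps, and let $\lambda_n\to\lambda<\infty$. On the event $\{\lambda M<\sqrt{C_HI_H}\}$, the rejection probability of the test based on $R_n$, conditional on $J$, tends to $\alpha$. The factor $\sqrt{C_HI_H}$ is at least $4/\pi$ for all $H$, equals $\sqrt2$ at $H=1/2$, and tends to infinity as $H\to0$.
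\end{prop}

Thus for $1<\lambda M<\sqrt{C_HI_H}$ the earlier test has asymptotic power $\alpha$, whereas (T2) has asymptotic power one. \citet{BS} also show that $R_n$ diverges at a polynomial speed under their fixed alternatives. This property can be kept by using $S_n\vee(R_n/2)$ in (T2). Under their assumptions $R_n/u_n\to1$ in probability when $J\equiv0$, so the change does not affect the Gumbel limit, and it cannot reduce the power.

\subsection{Localization of jumps}

The sampling interval that contains the largest jump can be identified exactly, down to the detection threshold.

\begin{prop}\label{prop:loc}
In the setting of Theorem~\ref{thm:alt}(ii), let $\hat\jmath_n$ maximise $|\hat W_j|$. On $\{N=1\}$, let $\tau$ be the time at which $M$ is attained. Then $\P(\hat\jmath_n\ne\lceil n\tau\rceil,\ N=1,\ \lambda M>1)\to0$.
\end{prop}

\section{Conclusion}\label{sec:concl}

Against rescaled independent semimartingale jumps, a Gumbel test based on interpolation errors is asymptotically as powerful as any test. Nothing is lost by not knowing $H$, $\sigma$ or the law of the jumps. The optimality statement keeps the law of $J$ fixed. It does not cover intensities that grow with $n$, as in \citet{MF}. When $\sigma$ or $J$ depends on $B^H$, Theorems~\ref{thm:null} and~\ref{thm:alt} apply under their stated assumptions, but we do not claim optimality. Our results are asymptotic, and we have not studied the finite-sample behaviour. For small $H$ the filter weights decay slowly, so the full gain in Proposition~\ref{prop:comp} may require large samples.

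\section{Proofs}\label{sec:proofs}

Throughout, $n$ is large. The letters $c$ and $C$ denote positive non-random constants that do not depend on $n$ and may change between occurrences. Until the end of the proof of Theorem~\ref{thm:null}, they depend only on $H$ and $\eta$. We omit the argument $H$ when it is the true exponent, and we put $r_k=q_k/I_H$.

\subsection{Groundwork on Gaussian vectors}

We use three classical facts about a centred Gaussian vector $G\in\R^d$.
\begin{enumerate}
\item[(a)] \emph{Normal comparison} \citep[Sections~4.2 and~11.1]{LLR}. Suppose that $G$ has unit variances and correlations $|\rho_{ij}|\le\bar\rho<1$. For $z\ge0$, both $|\P(\max_jG_j\le z)-\Psi_d^+(z)|$ and $|\P(\max_j|G_j|\le z)-\Psi_d(z)|$ are at most $C_{\bar\rho}\sum_{i<j}|\rho_{ij}|\exp(-z^2/(1+|\rho_{ij}|))$.
\item[(b)] \emph{Anderson's inequality} \citep{And}. For all $y\in\R^d$, we have $\P(\max_j|G_j+y_j|\le z)\le\P(\max_j|G_j|\le z)$.
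\item[(c)] \emph{Concentration} \citep[Theorems~3.20 and~5.6]{BLM}. If the covariance matrix has operator norm at most $s^2$, then the Euclidean norm satisfies $\P(|\,\|G\|-(\E\|G\|^2)^{1/2}|>s+x)\le2e^{-x^2/(2s^2)}$ for $x>0$.
\end{enumerate}

We add two elementary observations. First,
\begin{equation}\label{eq:dens}
\Psi_n\text{ and }\Psi_n^+\text{ are Lipschitz continuous with constant }1+u_n.
\end{equation}
For $z\ge u_n$ this follows from $2n\Phi'(z)\le1$. For $0\le z\le u_n$ it follows from $\Phi'(z)\le(1+z)(1-\Phi(z))$ and $nx(1-x)^{n-1}\le1$ on $[0,1]$. For $z<0$ it is immediate.

Second, let $G^{(n)}$ be centred Gaussian vectors of a fixed dimension whose covariance matrices tend to the identity. Their laws converge in total variation. Hence, if $z'_n-u_n\to0$, then uniformly in $y$,
\begin{equation}\label{eq:prod}
\P\big(|G_i^{(n)}+y_i|\le z'_n\text{ for all }i\big)=\prod_i\Phi(u_n-|y_i|)+o(1).
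\end{equation}

\subsection{Properties of the filter}

Let $g=1/f_H$. By \eqref{eq:f}, $g(x)\asymp|x|^{2H-1}$ on $[-\pi,\pi]$, so $g\in L^2(f_H\,dx/2\pi)$. Let $Z_j$ be the Gaussian variable that corresponds to $e^{ijx}g(x)/\sqrt{I_H}$ under the isometry $e^{ikx}\mapsto\xi_k$. Then
\begin{equation}\label{eq:Z}
\E[Z_j\xi_k]=I_H^{-1/2}\1_{\{j=k\}},\qquad\E[Z_jZ_k]=r_{j-k}.
\end{equation}
We have $\sup_{k\ne0}|r_k|<1$, since $g>0$ almost everywhere and $r_k\to0$. Put $W_j=\sum_ka_k\xi_{j+k}$. This is a stationary sequence of standard normal variables.

\begin{lem}\label{lem:filter}
\begin{enumerate}
\item[(i)] $\E[(W_j-Z_j)^2]\le CL^{-c}$ and $\sup_k|a_k/\sqrt{I_H}-r_k|\le CL^{-c}$.
\item[(ii)] $|r_k|+|a_k|\le C(1+|k|)^{-H}$ and $\sum_k|a_k-a_{k+1}|\le C$.
\item[(iii)] If $|H'-H|\le L^{-5}$, then $\max_k|a_k(H')-a_k(H)|\le CL^4|H'-H|$.
\end{enumerate}
\end{lem}

\begin{proof}
Separating the term $l=0$ in \eqref{eq:f} gives
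\[
g(x)=\frac{|x|^{2H-1}\phi_1(H,x)}{1+|x|^{1+2H}\phi_2(H,x)},\qquad0<|x|\le\pi,
\]
where $\phi_1,\phi_2$ are positive and smooth on $(0,1)\times(-2\pi,2\pi)$. Hence, locally uniformly in $H$,
\begin{equation}\label{eq:g}
|g^{(i)}(x)|\le C|x|^{2H-1-i}\quad(i=0,1,2),\qquad|\partial_Hg(x)|\le C|x|^{2H-1}(1+|\log|x||).
\end{equation}

Let $\phi$ be either $g$ or the derivative of the absolutely continuous periodic function $(1-e^{ix})g(x)$. In both cases $\phi$ is smooth off $2\pi\Z$, with $|\phi(x)|\le C|x|^{H-1}$ and $|\phi'(x)|\le C|x|^{H-2}$. Splitting the integral at $|x|=2|y|$ yields
\begin{equation}\label{eq:mod}
\int_{-\pi}^\pi|\phi(x+y)-\phi(x)|\,dx\le C|y|^H.
\end{equation}
The choice $y=\pi/k$ shows that the $k$th Fourier coefficient of $\phi$ is $O(|k|^{-H})$. Thus
\begin{equation}\label{eq:q}
|q_k|\le C(1+|k|)^{-H},\qquad|q_k-q_{k-1}|\le C(1+|k|)^{-1-H}.
\end{equation}

The function $g_L(x)=\sum_k\tilde q_ke^{ikx}$ is the Fej\'er mean of $g$. The Fej\'er kernel is at most $C\min(L,L^{-1}y^{-2})\le C/|y|$ on $[-\pi,\pi]$. We claim that
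\begin{equation}\label{eq:fejer}
\int_{-\pi}^\pi(g_L-g)^2f_H\,dx\le CL^{-c}.
\end{equation}
If $H>1/2$, then $g$ is H\"older continuous of order $2H-1$. So $\|g_L-g\|_\infty\le CL^{1-2H}$, which gives \eqref{eq:fejer}. If $H\le1/2$, then $0\le g_L\le Cg$. Indeed, in the convolution defining $g_L(x)$, the points $|y|\ge|x|/2$ have $g(y)\le Cg(x)$. The other points contribute at most $C|x|^{-1}\int_{|y|<|x|/2}g(y)\,dy\le Cg(x)$. Therefore $(g_L-g)^2f_H\le C|g_L-g|$, and the integral of the right side is $O(L^{-H})$ by \eqref{eq:mod}.

By \eqref{eq:fejer}, $V_L=I_H+O(L^{-c})$. Parts (i) and (ii) now follow from \eqref{eq:fejer} and \eqref{eq:q}, since the taper has total variation $2$. For (iii), note that by \eqref{eq:g} the $q_k$ are bounded and Lipschitz continuous near $H$, uniformly in $k$. Also $|\partial_H\rho_H(k)|\le CL^2$ near $H$ for $|k|\le2L$. So $V_L$ has Lipschitz constant at most $CL^4$ there, and (iii) follows because $V_L(H)\to I_H\ge1$.
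\end{proof}

Since $|\rho_H(k)|\le C|k|^{2H-2}$ for $k\ne0$, and $\sum_k|a_k|\le CL$, we also have
\begin{equation}\label{eq:far}
|\E[W_0W_k]|\le CL^2|k|^{2H-2},\qquad|k|\ge4L.
\end{equation}
From now on, maxima involving $W_j$ or $\hat W_j$ run over $L\le j\le n-L$ unless stated otherwise.

\begin{lem}\label{lem:max}
The distribution functions of $\max_jW_j$ and $\max_j|W_j|$ differ from $\Psi_n^+$ and $\Psi_n$, respectively, by at most $Cn^{-c}$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:filter}(i), all correlations at nonzero lags are bounded in modulus by a fixed $\bar\rho<1$. Choose $b>0$ with $1+2b<2/(1+\bar\rho)$. Put $b'=b(1-H)/4$ and $z_*=\sqrt{1-b'}\,u_n$.

Let $z\ge z_*$ in the normal comparison bound. The pairs at distance at most $n^b$ contribute at most $Cn^{1+b-2(1-b')/(1+\bar\rho)}\le Cn^{-c}$. By \eqref{eq:far}, the other pairs have correlations $O(n^{-4b'})$. They contribute at most $Cn^{2-4b'-2(1-b')}=Cn^{-2b'}$. Replacing the number of variables $n-2L+1$ by $n$ costs $O(L/n)$. This proves the claim for $z\ge z_*$. For $z<z_*$ it follows by monotonicity, because $\Psi_n(z_*)\le\Psi_n^+(z_*)\le\exp(-cn^{b'}/u_n)$.
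\end{proof}

\subsection{Asymptotic behaviour of the normalization}

Let $Q_A^B(l)$ be the statistic $Q_A(l)$ computed from $B^H$. Let $E_n$ be the event on which all of the following hold:
\begin{gather*}
K\le n^{\eta/12},\qquad\max_{1\le j\le n}|\xi_j|\le\tfrac32u_n,\qquad
|B^H_{j/n}-B^H_{i/n}|\le2u_n\Big(\frac{j-i}{n}\Big)^H\quad(0\le i<j\le n),\\
\big|C_H^{-1/2}(n/l)^HQ^B_A(l)-1\big|\le n^{-1/8}\quad\text{for all blocks $A$ and }l\in\{m,2m\}.
\end{gather*}
Put $e_n=n^{-\eta/8}+K\|J\|_\infty d_n$.

\begin{lem}\label{lem:norm}
We have $\P(E_n^c)\le Cn^{-1}+\P(K>n^{\eta/12})$. On $E_n$,
\begin{align}
|\D{i}Y/s_j-\xi_i|&\le Cn^{-\eta/7}&&(|i-j|<L),\label{eq:incr}\\
\big|C_H^{-1/2}\sigma_{j/n}^{-1}(n/l)^HQ_A(l)-1\big|&\le Ce_n&&(j\in A,\ l\in\{m,2m\}).\label{eq:Q}
\end{align}
On $E_n\cap\{e_n\log n\le1\}$, we have $|\hat H_n-H|\le Ce_n$ and $\max_j|\log(\hat s_j/s_j)|\le Ce_n\log n$.
\end{lem}

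\begin{proof}
By a union bound, the second and third conditions in $E_n$ fail with probability $O(n^{-1})$. The second-order increments of $B^H$ at lag $l$ have variance $C_H(l/n)^{2H}$. Their correlation at offset $k$ is a multiple of the fourth central difference of $|x|^{2H}$ at $x=k/l$, so it is $O((1+|k|/l)^{2H-4})$. Their correlation matrix therefore has operator norm at most $Cm$. Apply (c) with $s^2=Cm/|A'|\le Cn^{-1/3}$. It shows that the last condition fails with probability at most $Cm\exp(-cn^{1/12})$.

On $E_n$, Assumption~\ref{A1} gives, for grid points $s<t$ within distance $2/m$ of $j/n$,
\[
\big|\sigma_{j/n}^{-1}(Y_t-Y_s)-(B^H_t-B^H_s)\big|\le CK^2m^{-\eta}u_n(t-s)^H\le Cn^{-\eta/7}(t-s)^H.
\]
This contains \eqref{eq:incr}. It also gives \eqref{eq:Q} by Minkowski's inequality, since second-order increments of $\varepsilon_nJ$ are at most $4\varepsilon_n\|J\|_\infty$.

If $e_n\log n\le1$, then \eqref{eq:Q} gives $Q_A(2m)/Q_A(m)=2^H(1+O(e_n))$ uniformly in $A$. Hence $|\hat H_n-H|\le Ce_n$. Inserting this and \eqref{eq:Q} into the definition of $\hat s_j$ gives the last bound.
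\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Part (i) is contained in Lemma~\ref{lem:norm}. Along those $n$ with $d_n\le u_n^{-3}$, it gives $\max_j\hat s_j=\OP(n^{-H})$. Along the other $n$, \eqref{eq:Q} gives
\[
\max_AQ_A(m)=\OP\big((m/n)^H+\varepsilon_n\big)=\OP(u_n^3\varepsilon_n).
\]
Since $\hat H_n\in[u_n^{-1},1-u_n^{-1}]$, we always have $C_{\hat H_n}^{-1/2}m^{-\hat H_n}\le Cu_n^{1/2}e^{-u_n/6}$. So $\max_j\hat s_j=\oP(\varepsilon_n/u_n)$ along these $n$.
\end{proof}

The contribution of the jumps to $\hat W_j$ is approximately
\begin{equation}\label{eq:mu}
\mu_j=\frac{\varepsilon_n}{s_j}\sum_ka_k\D{j+k}J=\frac{\lambda_nu_n}{\sqrt{I_H}\,\sigma_{j/n}}\sum_ka_k\D{j+k}J.
\end{equation}

\begin{lem}\label{lem:approx}
If $(\lambda_n)$ is bounded, then
\[
\max_j|\hat W_j-W_j-\mu_j|+\max_{1\le j\le n}\Big|\frac{\D{j}X}{\hat s_j}-\xi_j-\frac{\varepsilon_n\D{j}J}{s_j}\Big|=\OP(n^{-c}).
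\]
If $J\equiv0$, the left side is at most $Cn^{-c}$ on $E_n$.
\end{lem}

\begin{proof}
Work on $E_n\cap\{e_n\le L^{-6}\}$. By \eqref{eq:incr}, $|\D{i}X|/s_j\le Cu_n(1+\lambda_nK\|J\|_\infty)$ for $|i-j|<L$. Replace $\hat H_n$ by $H$ and $\hat s_j$ by $s_j$, using Lemmas~\ref{lem:filter}(iii) and~\ref{lem:norm}. Then replace $\D{i}Y/s_j$ by $\xi_i$. The total error is at most
\[
Cu_n(1+\lambda_nK\|J\|_\infty)(L^5+L\log n)e_n+CLn^{-\eta/7}.
\]
If $J\equiv0$, then $e_n=n^{-\eta/8}$. If $(\lambda_n)$ is bounded, then $d_n=O(u_nn^{-H/3})$, so $e_n=\OP(n^{-c})$. Both claims follow because $L=n^{o(1)}$.
\end{proof}

\subsection{Asymptotic behaviour of the test statistics}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
On $E_n$, the second maximum in \eqref{eq:S} is at most $0.8u_n$, by Lemma~\ref{lem:approx}. By Lemma~\ref{lem:max}, $\P(\max_jW_j\le0.9u_n)\le Cn^{-c}$. Hence, outside an event of probability at most $Cn^{-c}+\P(K>n^{\eta/12})$,
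\[
\big|S_n^+-\max_jW_j\big|+\big|S_n-\max_j|W_j|\big|\le Cn^{-c}.
\]
Lemma~\ref{lem:max} and \eqref{eq:dens} give the stated bound. The Gumbel limits are then the classical ones for independent normal variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
(i) By \eqref{eq:incr}, $\max_j|\D{j}Y|=\OP(n^{-H}u_n)=\oP(\varepsilon_n)$. By Proposition~\ref{prop:est}(ii), $\max_j\hat s_j=\oP(\varepsilon_n/u_n)$. Also $\D{\lceil nt\rceil}J\to\Delta J_t$ for every $t\in(0,1]$. So the second maximum in \eqref{eq:S}, divided by $u_n$, diverges on $\Omega_1$. Its one-sided version diverges on $\Omega_+$.

(ii) Fix $\delta>0$. Let $\mathcal T$ be the finite set of times with $|\Delta J_t|>\delta$, and let $J^\circ$ be $J$ with these jumps removed. The function $J^\circ$ is c\`adl\`ag with jumps at most $\delta$. So its oscillation on every interval of length $2L/n$ is eventually at most $2\delta$. Summation by parts and Lemma~\ref{lem:filter}(ii) give
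\[
\Big|\sum_ka_k\D{j+k}J^\circ\Big|=\Big|\sum_{k=-L}^{L-1}(a_k-a_{k+1})\big(J^\circ_{(j+k)/n}-J^\circ_{j/n}\big)\Big|\le C\delta.
\]

The windows $\{j:|j-\lceil nt\rceil|<L\}$, $t\in\mathcal T$, are eventually disjoint and contained in $[L,n-L]$. For each $i$, the independence of $\tau_i$ and $B^H$ and a union bound give
\[
\max_{|j-\lceil n\tau_i\rceil|<L}|W_j|=\OP(\sqrt{\log L})=\oP(u_n).
\]
The probability that $\mathcal T\subset\{\tau_1,\dots,\tau_i\}$ tends to one as $i\to\infty$. So the maximum of $|W_j|$ over all windows is $\oP(u_n)$. By Lemma~\ref{lem:max}, the maximum of $|W_j|/u_n$ outside the windows then tends to $1$ in probability. Lemmas~\ref{lem:approx} and~\ref{lem:filter}(i) give, uniformly in $j$,
\begin{equation}\label{eq:profile}
\frac{\hat W_j}{u_n}=O(K\delta)+\oP(1)+
\begin{cases}
\lambda\,r_{j-\lceil nt\rceil}\,\Delta J_t/\sigma_t&\text{in the window of }t\in\mathcal T,\\
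W_j/u_n&\text{outside the windows,}
\end{cases}
\end{equation}
where the constant in $O(K\delta)$ does not depend on $\delta$.

Recall that $|r_k|\le r_0=1$, and let $\delta\to0$. We obtain $\max_j|\hat W_j|/u_n\to\max(1,\lambda M)$ in probability, and $\max_j\hat W_j/u_n\ge\lambda M^+-\oP(1)$. Finally, by Lemma~\ref{lem:approx} and a union bound for the $\xi_j$, the second maximum in \eqref{eq:S}, divided by $u_n$, is at most
\[
\tfrac12\big(1+\lambda M/\sqrt{I_H}\big)+\oP(1)\le\max(1,\lambda M)+\oP(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
On $\{N=1,\ \lambda M>1\}$, the number $M'=\sup_{t\ne\tau}|\Delta J_t|/\sigma_t$ is less than $M$. Letting $\delta\to0$ in \eqref{eq:profile} shows that $|\hat W_{\lceil n\tau\rceil}|/u_n\to\lambda M$ in probability. It also bounds all other $|\hat W_j|/u_n$ by
\[
\max\Big(1,\ \lambda M',\ \lambda M\sup_{k\ne0}|r_k|\Big)+\oP(1).
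\]
This maximum is strictly less than $\lambda M$.
\end{proof}

\subsection{Proof of optimality}

Let Assumption~\ref{A3} hold. By passing to subsequences, it suffices to prove Theorem~\ref{thm:opt} when $\lambda_n\to\lambda\in[0,\infty]$.

Suppose first that $\lambda=\infty$. Then $\pi_n\to\alpha\P(\Omega_0)+\P(\Omega_1)$. On $\Omega_0$, which is independent of $Y$, we observe $Y$. So (ii) is immediate, and (i) follows from Theorems~\ref{thm:null} and~\ref{thm:alt}(i).

From now on, $\lambda<\infty$. Only the joint law of $(B^H,J)$ matters, so we may take the filtration of $J$ to be independent of $B^H$. We stop $J$ and delete its very large jumps. This changes $J$ on an event of arbitrarily small probability, and it changes $\pi_n$ and the power of any test by at most that probability. We may therefore assume, for a constant $R$, that
\begin{equation}\label{eq:bounded}
J_t-\int_0^tb_s\,ds\text{ is a martingale},\qquad|b_t|\le R,\qquad|\Delta J_t|\le R,\qquad\int x^2F_t(dx)\le R,
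\end{equation}
and that $F_t$ is supported in $[-R,R]$. The condition $\P(\Omega_0\cup\Omega_1)=1$ is not used again. Under \eqref{eq:bounded}, the moment inequality for compensated jump integrals \citep[Lemma~2.1.5]{JP} and Jensen's inequality give
\begin{equation}\label{eq:kunita}
\E\Big|\int_0^1\psi_t\,dJ_t\Big|^p\le C\,\E\int_0^1|\psi_t|^p\,dt
\end{equation}
for $p\ge2$ and bounded predictable $\psi$, with $C$ depending on $p$ and $R$.

For $\delta>0$, let $T_1<\dots<T_\nu$ be the times at which $|\Delta J_t|>\delta$, and put $\kappa_i=\lceil nT_i\rceil$. Almost surely these times lie in $(0,1)$. The first lemma says that a filter centred at one of them sees only that jump.

\begin{lem}\label{lem:iso}
Let $\gamma_{jk}$, $1\le j,k\le n$, be deterministic weights, possibly depending on $n$, with $|\gamma_{jk}|\le C(1+|j-k|)^{-H}$. Then
\[
\max_{i\le\nu}\Big|\sum_{k=1}^n\gamma_{\kappa_ik}\D{k}J-\gamma_{\kappa_i\kappa_i}\Delta J_{T_i}\Big|=\OP(n^{-H/2}).
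\]
\end{lem}

\begin{proof}
We have $n^{-1}\sum_k\gamma_{jk}^2\le Cn^{-H}$ for every $j$. The $i$th difference is the integral of $\gamma_{\kappa_i,\lceil nt\rceil}$ with respect to $J$ over $(0,T_i)\cup(T_i,1]$. On $(T_i,1]$ the integrand is predictable. By \eqref{eq:kunita}, this part is $\OP(n^{-H/2})$ for each $i$, which suffices because $\nu$ is finite and does not depend on $n$.

The other part is $\Gamma_{T_i}$, where $\Gamma_s=\int_{(0,s)}\gamma_{\lceil ns\rceil,\lceil nt\rceil}\,dJ_t$. The process $\Gamma$ is adapted and left-continuous, and $\E[\Gamma_s^2]\le Cn^{-H}$ by \eqref{eq:kunita}. By the definition of the compensator,
\[
\E\sum_{i\le\nu}\Gamma_{T_i}^2=\E\int_0^1\Gamma_s^2\,F_s(\{|x|>\delta\})\,ds\le CR\delta^{-2}n^{-H}.\qedhere
\]
\end{proof}

The second lemma reduces a time-varying volatility to fractional Gaussian noise.

\begin{lem}\label{lem:red}
There are numbers $\bar\sigma_1,\dots,\bar\sigma_n$ with $\sup_{0<t\le1}|\bar\sigma_{\lceil nt\rceil}-\sigma_t|\le Cn^{-c}$ such that $(n^H\D{j}Y)_{j\le n}$ has the law of $(\bar\sigma_j\xi_j+\zeta_j)_{j\le n}$, for a centred Gaussian vector $\zeta$ independent of $\xi$.
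\end{lem}

\begin{proof}
Let $\tilde B_t=n^HB^H_{t/n}$ and $\sigma_j^*=\int_{j-1}^j\sigma_{t/n}\,dt$. Then
\[
n^H\D{j}Y=\sigma_j^*\xi_j+\zeta_j^*,\qquad\zeta^*_j=\int_{j-1}^j(\sigma_{t/n}-\sigma_j^*)\,d\tilde B_t.
\]
The integrand has mean zero on $[j-1,j]$. Its supremum and its $\beta$-H\"older seminorm are $O(n^{-\beta})$. By \eqref{eq:young} with $1-\beta<H'<H$, we get $\E[(\zeta_j^*)^2]\le Cn^{-2\beta}$. The Riemann sums are Gaussian and thus converge in $L^2$ as well. For $|j-k|\ge2$ it follows that
\[
\E[\zeta_j^*\zeta_k^*]=H(2H-1)\int_{j-1}^j\int_{k-1}^k(\sigma_{t/n}-\sigma_j^*)(\sigma_{s/n}-\sigma_k^*)\,|t-s|^{2H-2}\,ds\,dt.
\]
Subtracting the constant $|j-k|^{2H-2}$ from the kernel does not change the integral, so this covariance is $O(n^{-2\beta}|j-k|^{2H-3})$. The bound is summable in $k$. Hence $\Var(\sum_jy_j\zeta_j^*)\le Cn^{-2\beta}\|y\|^2$ for $y\in\R^n$.

On the other hand, $|\sum_jy_je^{ijx}|^2\le n\|y\|^2$. So the frequencies $|x|\le1/n$ carry at most the fraction $1/\pi$ of the Parseval integral, and
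\[
\Var\Big(\sum_jy_j\xi_j\Big)\ge(1-1/\pi)\|y\|^2\inf_{1/n\le|x|\le\pi}f_H(x)\ge c\,n^{-(1-2H)_+}\|y\|^2.
\]
Since $2\beta>(1-2H)_+$, the triangle inequality in $L^2$ yields
\[
\Var\Big(\sum_jy_jn^H\D{j}Y\Big)\ge(1-Cn^{-c})^2\Var\Big(\sum_jy_j\sigma_j^*\xi_j\Big).
\]
Put $\bar\sigma_j=(1-Cn^{-c})\sigma_j^*$. The covariance matrix of $(n^H\D{j}Y)_j$ minus that of $(\bar\sigma_j\xi_j)_j$ is positive semidefinite, and we take it as the covariance matrix of $\zeta$.
\end{proof}

The third lemma is the main step. Write $\xi=(\xi_1,\dots,\xi_n)$, and define $\theta\in\R^n$ by $\theta_j=\lambda_nu_n\D{j}J/\bar\sigma_j$.

\begin{lem}\label{lem:mix}
For all measurable functions $\phi_n:\R^n\to[0,1]$,
\[
\E\big[\phi_n(\xi+\theta/\sqrt{I_H})\big]\ge\E[\phi_n(\xi)]\;\E\big[\Phi(u_n(1-\lambda_nM))^N\big]-o(1).
\]
\end{lem}

\begin{proof}
For $x,x'\in\R^n$, let
\[
\langle x,x'\rangle=\sum_{j,k}r_{j-k}x_jx_k',\qquad\ell(x)=\exp\Big(\sum_jx_jZ_j-\tfrac12\langle x,x\rangle\Big).
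\]
By \eqref{eq:Z}, the change of measure with density $\ell(x)$ shifts $\xi$ by $x/\sqrt{I_H}$ and shifts $Z_j$ by $\sum_kr_{j-k}x_k$. Also $\ell(x)\ell(x')=e^{\langle x,x'\rangle}\ell(x+x')$. A subscript on $\E$ or $\P$ names the variables that are integrated out, with $B$ standing for the Gaussian ones.

\emph{Step 1: a good event for the jumps.} Put $w_j=\sum_kr_{j-k}\theta_k$ and $p=2/H$. By Lemma~\ref{lem:filter}(ii), $\sum_k|r_k|^p<\infty$, so \eqref{eq:kunita} gives $\E\sum_{j\le n}|w_j|^p\le Cu_n^p$. Fix $\epsilon>0$, and choose $C_1\ge1$ such that
\begin{equation}\label{eq:G1}
\sum_{j=1}^n|w_j|^p\le(C_1u_n)^p
\end{equation}
has probability at least $1-\epsilon$ for all large $n$. Let $C_0>0$ be an upper bound for all $\lambda_n/\bar\sigma_j$, and choose $\delta=1/(4C_0C_1)$. Constants may now depend on $\epsilon$. With $T_i$, $\kappa_i$ and $\nu$ as above, put $v_i=\lambda_nu_n\Delta J_{T_i}/\bar\sigma_{\kappa_i}$. Then $|v_i|\le Cu_n$.

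Let $\mathcal G_n$ be the event on which \eqref{eq:G1} holds together with
\begin{equation}\label{eq:G2}
\nu\le u_n,\qquad\min_{i\ne i'}|\kappa_i-\kappa_{i'}|\ge\sqrt n,\qquad\max_{i\le\nu}|w_{\kappa_i}-v_i|\le u_n^{-3}.
\end{equation}
This event depends only on $J$. By Lemma~\ref{lem:iso} with $\gamma_{jk}=r_{j-k}/\bar\sigma_k$, we have $\liminf_n\P(\mathcal G_n)\ge1-\epsilon$. Let $\mathcal B=\{j\le n:|w_j|>u_n^{-3}\}$. On $\mathcal G_n$,
\begin{equation}\label{eq:B}
\max_j|w_j|\le C_1u_n,\qquad|\mathcal B|\le Cu_n^{4p}.
\end{equation}

\emph{Step 2: truncation and the first moment.} Let $y_n=u_n-u_n^{-1/2}$, so that $e^{y_n^2/2}\le2ne^{-\sqrt{u_n}}$. Define
\[
\mathcal D=\{|Z_{\kappa_i}|\le y_n\text{ for all }i\le\nu\},\qquad
\Lambda_n=\E_J\big[\1_{\mathcal G_n}\1_{\mathcal D}\,\ell(\theta)\big],\qquad
\Pi_n=\prod_{i\le\nu}\Phi(u_n-|v_i|).
\]
By the change of measure and the Cauchy--Schwarz inequality,
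\begin{equation}\label{eq:CS}
\E\big[\phi_n(\xi+\theta/\sqrt{I_H})\big]\ge\E[\phi_n(\xi)\Lambda_n]\ge\E[\phi_n(\xi)]\,\E[\Lambda_n]-\sqrt{\Var(\Lambda_n)}.
\end{equation}
We have $\E_B[\1_{\mathcal D}\ell(\theta)]=\P_B(|Z_{\kappa_i}+w_{\kappa_i}|\le y_n\text{ for all }i\le\nu)$. So \eqref{eq:prod}, \eqref{eq:G2} and dominated convergence give
\begin{equation}\label{eq:first}
\E[\Lambda_n]=\E[\1_{\mathcal G_n}\Pi_n]+o(1).
\end{equation}

We claim that $\Pi_n-\Phi(u_n(1-\lambda_nM))^N\to0$ almost surely. Note that $|v_i|=\lambda_nu_n|\Delta J_{T_i}|/\sigma_{T_i}+o(1)$. If $\lambda M<1$, both terms tend to one. Suppose that $\lambda M\ge1$. Since $C_0\delta\le1/4$, the $N$ maximal jumps occur among the $T_i$. Their factors in $\Pi_n$ multiply to $\Phi(u_n(1-\lambda_nM))^N+o(1)$. If $\lambda M>1$, this tends to zero. If $\lambda M=1$, the other factors tend to one. This proves the claim, and hence
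\[
\E[\Lambda_n]\ge\E\big[\Phi(u_n(1-\lambda_nM))^N\big]-\epsilon-o(1).
\]
As $\epsilon$ is arbitrary, by \eqref{eq:CS} it remains to show that $\Var(\Lambda_n)\to0$.

\emph{Step 3: typical pairs of paths.} Let $J'$ be an independent copy of $J$, and mark the objects built from it with a prime. Then $\E[\Lambda_n^2]=\E[\chi_n]$, where
\begin{align*}
\chi_n&=\1_{\mathcal G_n\cap\mathcal G_n'}\,\E_B\big[\1_{\mathcal D\cap\mathcal D'}\ell(\theta)\ell(\theta')\big]\\
&=\1_{\mathcal G_n\cap\mathcal G_n'}\,e^{\langle\theta,\theta'\rangle}\,\P_B\big(|Z_k+w_k+w_k'|\le y_n\text{ for all }k\in\{\kappa_i\}\cup\{\kappa_i'\}\big).
\end{align*}
Note that $\langle\theta,\theta'\rangle=\int_0^1\psi_s\,dJ'_s$, with $\psi_s=\lambda_nu_nw_{\lceil ns\rceil}/\bar\sigma_{\lceil ns\rceil}$. On $\mathcal G_n$, \eqref{eq:kunita}, Jensen's inequality and \eqref{eq:G1} give
\[
\E_{J'}\big[\langle\theta,\theta'\rangle^2\big]\le Cu_n^2\Big(\frac1n\sum_j|w_j|^p\Big)^{2/p}\le Cu_n^4n^{-H}.
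\]
Let $\mathcal I=\{i\le\nu':\kappa_i'\in\mathcal B\}$. On $\mathcal G_n$, we have $\P_{J'}(\mathcal I\ne\emptyset)\le R\delta^{-2}|\mathcal B|/n\to0$. The same holds with $J$ and $J'$ exchanged. So on $\mathcal G_n\cap\mathcal G_n'$, outside an event of vanishing probability, all $|w_{\kappa_i'}|$ and $|w'_{\kappa_i}|$ are at most $u_n^{-3}$. Almost surely $J$ and $J'$ have no common jump time. Now \eqref{eq:prod} gives
\begin{equation}\label{eq:typ}
\chi_n-\1_{\mathcal G_n\cap\mathcal G_n'}\Pi_n\Pi_n'\stackrel{\P}{\longrightarrow}0.
\end{equation}
If $(\chi_n)$ is uniformly integrable, then \eqref{eq:first} and \eqref{eq:typ} imply $\Var(\Lambda_n)\to0$. The last two steps prove uniform integrability.

\emph{Step 4: a majorant.} Let $\vartheta=\sum_{i\in\mathcal I}v_i'\mathbf e_{\kappa_i'}$, where $\mathbf e_j$ is the $j$th unit vector, and let $\theta''=\theta'-\vartheta$. On $\mathcal G_n'$, \eqref{eq:G2} and Lemma~\ref{lem:filter}(ii) give
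\[
\langle\theta',\theta'\rangle-\langle\theta'',\theta''\rangle
=2\sum_{i\in\mathcal I}v_i'w'_{\kappa_i'}-\langle\vartheta,\vartheta\rangle
=\sum_{i\in\mathcal I}(v_i')^2+O\big(u_n^{-1}+u_n^4n^{-H/2}\big).
\]
Since $vz-v^2/2\le z^2/2$, it follows that on $\mathcal G_n'\cap\mathcal D'$,
\[
\ell(\theta')\le2\,\ell(\theta'')\prod_{i\in\mathcal I}\exp\big(v_i'Z_{\kappa_i'}-(v_i')^2/2\big)\le2\,\ell(\theta'')\,e^{|\mathcal I|y_n^2/2}.
\]
Therefore
\begin{equation}\label{eq:major}
0\le\chi_n\le2\,\1_{\mathcal G_n}\mathcal E_n,\qquad\text{where }\mathcal E_n=\exp\big(\langle\theta,\theta''\rangle+|\mathcal I|y_n^2/2\big).
\end{equation}

\emph{Step 5: the mean of the majorant.} Fix a path of $J$ in $\mathcal G_n$, so that $\psi$ and $\mathcal B$ are deterministic. Let
\[
h_s(x)=\begin{cases}y_n^2/2&\text{if }\lceil ns\rceil\in\mathcal B\text{ and }|x|>\delta,\\ \psi_sx&\text{otherwise,}\end{cases}
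\qquad
U_t=\int_0^t\psi_s\,dJ'_s+\sum_{s\le t}\big(h_s(\Delta J_s')-\psi_s\Delta J_s'\big).
\]
Then $\mathcal E_n=e^{U_1}$. By It\^o's formula, $\exp(U_t-\int_0^t\Theta_s\,ds)$ is a positive local martingale, and hence a supermartingale, where
\[
\Theta_s=\psi_sb_s'+\int\big(e^{h_s(x)}-1-\psi_sx\big)F_s'(dx).
\]
If $\lceil ns\rceil\notin\mathcal B$, then $|\psi_s|\le C_0u_n^{-2}$, and \eqref{eq:bounded} gives $\Theta_s\le Cu_n^{-2}$. If $\lceil ns\rceil\in\mathcal B$, then $|\psi_s|\le C_0C_1u_n^2$ by \eqref{eq:B}. By the choice of $\delta$, we then have $e^{|\psi_sx|}\le e^{u_n^2/4}=\sqrt n$ for $|x|\le\delta$. Splitting the integral at $|x|=\delta$ gives
\[
\Theta_s\le C\big(u_n^4\sqrt n+e^{y_n^2/2}\big)\le Cne^{-\sqrt{u_n}}.
\]
The second case occurs on a set of times of measure $|\mathcal B|/n$. Hence
\[
\int_0^1\Theta_s\,ds\le Cu_n^{-2}+Cu_n^{4p}e^{-\sqrt{u_n}}\longrightarrow0,
\]
and $\E_{J'}[\mathcal E_n]\le1+o(1)$ uniformly on $\mathcal G_n$.

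Consider the variables $\1_{\mathcal G_n}(\mathcal E_n-1)$. They are at least $-1$, and they tend to zero in probability by Step~3. So their negative parts tend to zero in $L^1$. Their means are at most $o(1)$, so their positive parts do as well. By \eqref{eq:major}, $(\chi_n)$ is uniformly integrable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
(ii) By Lemma~\ref{lem:red} and \eqref{eq:lambda}, the vector $(n^H\D{j}X)_j$ has the law of
\[
\big(\bar\sigma_j(\xi_j+\theta_j/\sqrt{I_H})+\zeta_j\big)_j,
\]
with $\xi$, $\theta$ and $\zeta$ independent. The same holds for $Y$ with $\theta=0$. Integrating $1-\varphi_n$ over $\zeta$ gives a function $\phi_n:\R^n\to[0,1]$ with
\[
\E[\phi_n(\xi)]=1-\E[\varphi_n(Y)],\qquad\E\big[\phi_n(\xi+\theta/\sqrt{I_H})\big]=1-\E[\varphi_n(X)].
\]
Now apply Lemma~\ref{lem:mix}.

(i) By Theorem~\ref{thm:null}, part (ii) applies to (T2). So it remains to show that $\P(S_n\le z_n)\le1-\pi_n+o(1)$. By Lemma~\ref{lem:approx},
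\[
\P(S_n\le z_n)\le\P\big(\max_j|W_j+\mu_j|\le z_n+u_n^{-2}\big)+o(1).
\]
Condition on $J$, which makes the $\mu_j$ deterministic. Let $t_1,\dots,t_N$ be the times of the maximal jumps, and let $k_i=\lceil nt_i\rceil$. Let $\mathcal J$ be the set of indices in $[L,n-L]$ at distance at least $\sqrt n$ from all $k_i$.

By \eqref{eq:far}, the covariance matrix of $(W_{k_i})_{i\le N}$ tends to the identity. Let $W_j^\perp$ be the residual of $W_j$ after projection onto these $N$ variables. The residuals are independent of $(W_{k_i})_i$. Again by \eqref{eq:far},
\[
\max_{j\in\mathcal J}|W_j-W_j^\perp|=\OP(L^2n^{H-1})=\oP(u_n^{-2}).
\]
Up to $o(1)$, the conditional probability is therefore at most
\[
\P_B\big(|W_{k_i}+\mu_{k_i}|\le z_n+u_n^{-2}\text{ for all }i\le N\big)\cdot\P_B\Big(\max_{j\in\mathcal J}|W_j^\perp+\mu_j|\le z_n+2u_n^{-2}\Big).
\]
By \eqref{eq:prod}, the first factor is $\prod_{i\le N}\Phi(u_n-|\mu_{k_i}|)+o(1)$. By Anderson's inequality, the second is at most $\P_B(\max_{j\in\mathcal J}|W_j|\le z_n+3u_n^{-2})+o(1)$. The $O(\sqrt n)$ indices outside $\mathcal J$ can be restored at a cost of $O(\sqrt n\,e^{-z_n^2/2})=o(1)$. By Lemma~\ref{lem:max} and \eqref{eq:dens}, the second factor is thus at most $1-\alpha+o(1)$. Dominated convergence gives
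\[
\P(S_n\le z_n)\le(1-\alpha)\,\E\prod_{i\le N}\Phi(u_n-|\mu_{k_i}|)+o(1).
\]
Apply Lemma~\ref{lem:iso} with $\gamma_{jk}=a_{k-j}$ and arbitrarily small $\delta$. Since $a_0=\sqrt{I_H}+O(L^{-c})$ and $\sigma$ is H\"older continuous, \eqref{eq:mu} gives $|\mu_{k_i}|=\lambda_nu_nM+\oP(1)$ for all $i\le N$. The right side is therefore $1-\pi_n+o(1)$.
\end{proof}

\subsection{Proof of the comparison}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
We use two results of \citet{BS} for observations of $Y$. By their Theorem~1, $u_n(R_n(Y)-u_n)+\frac12\log(\pi\log n)$ has a standard Gumbel limit, from which their critical value is taken. By the uniform consistency of their spot volatility estimator (their Section~9.2), $D_j(Y)/(\sqrt{C_H}\,s_j)\to1$ in probability, uniformly in $j$.

Fix a path of $J$ with $\lambda M<\sqrt{C_HI_H}$. Its second-order increments vanish except at a bounded number of indices. By the subadditivity of $|x|^p$, uniformly in $j$,
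\[
D_j(X)/D_j(Y)=1+\OP(u_n^p/h_n).
\]
At the exceptional indices, the ratios in $R_n(Y)$ are $\OP(1)$, and those in $R_n(X)$ are at most $u_n(\lambda M/\sqrt{C_HI_H}+\oP(1))$. With probability tending to one, neither maximum is attained there. So $R_n(X)-R_n(Y)=\oP(1/u_n)$, and the rejection probability tends to $\alpha$.

Finally, $C_H=\Var(\xi_1-\xi_0)=\frac1{2\pi}\int_{-\pi}^\pi4\sin^2(x/2)f_H(x)\,dx$. The Cauchy--Schwarz inequality gives
\[
\sqrt{C_HI_H}\ge\frac1{2\pi}\int_{-\pi}^\pi2|\sin(x/2)|\,dx=\frac4\pi.
\]
For $H=1/2$, we have $C_H=2$ and $I_H=1$. As $H\to0$, we have $C_H\to3$, and the sum in \eqref{eq:f} is asymptotic to $1/(2\pi H)$. So $f_H(x)\to1-\cos x$, and $I_H\to\infty$ by Fatou's lemma.
\end{proof}

\end{document}
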